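# A Heritability Rule for Inference about Causal Effects When Every Instrument Is Invalid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable methods that tolerate invalid instruments typically require that some instruments be valid for the whole population, or that the outcome follow a restrictive model. This paper makes neither assumption. There are $L$ independent instruments and a binary exposure. Each individual has their own unknown set of invalid instruments, carrying at most a fraction $\varepsilon$ of the variance of the instrument score, so every instrument may be invalid in the population. We show that inference about the average treatment effect has a sharp threshold at $h^2$, the share of the exposure's liability that the score explains. First, we give a confidence interval with finite-sample coverage under arbitrary heterogeneity, whose length is minimax up to a constant. With comparably weighted instruments, this length is $O(n^{-c}+e^{-cL})$ if $\varepsilon<h^2$. If $\varepsilon>h^2$, no valid interval shrinks until the sample size $n$ is exponential in $L$. Second, for homogeneous effects and a probit exposure, we find the minimax exponent in closed form. Both results rest on an inequality for collider bias of all orders.

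Keywords: Collider bias; Confidence interval; Heterogeneous effect; Invalid instrument; Mendelian randomization; Minimax rate.

## 1 Introduction

An instrumental variable gives access to the effect of an exposure on an outcome despite unmeasured confounding. It must (A1) be associated with the exposure, (A2) have no direct effect on the outcome, and (A3) share no unmeasured cause with the outcome. In Mendelian randomization, pleiotropy puts (A2) in doubt, and a common response is to assume only that the number of invalid instruments is limited. But whether a variant acts directly on the outcome can depend on a person's environment and other variants. If each person is affected by a few variants, and different people by different ones, then no variant is valid in the population.

Much of the literature assumes a linear outcome model and a valid majority or plurality (Kang et al., 2016; Guo et al., 2018; Guo, 2023); see Kang et al. (2024) for a review. Li and Guo (2020) and Hartford et al. (2021) carry such rules to nonlinear models. Hotz et al. (1997) and Diegert et al. (2026) obtain bounds from partly valid instruments. Our starting point is Kang et al. (2020), who take a union of confidence intervals over the possible invalid sets and use the independence of the instruments to test for collider bias. Both of their tools need an instrument that is valid for everyone, and they leave heterogeneity and nonlinearity open. The closest later work is Sun et al. (2023). They show that, for a constant effect and at most $s$ invalid instruments with arbitrary direct effects, interactions of order above $s$ are valid instruments. Zhang et al. (2025) use low-order interactions and let all instruments be invalid, but require linear direct effects and a constant treatment effect.

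We let the invalid set vary between individuals and assume no model for direct effects or treatment effects. We show that the majority rule is then replaced by a *heritability rule*: the invalid share $\varepsilon$ must be smaller than the share $h^2$ of the exposure's liability explained by the instruments. Uniformly in $L$, the same threshold holds when everyone has the same invalid set. We propose two confidence intervals. The first allows arbitrary heterogeneity and is minimax up to a constant for every $n$ and $L$. The second assumes a homogeneous effect and attains the exact minimax exponent.

## 2 Setup

### 2.1 Notation

We observe $n$ independent copies of $(Y,D,\mathbf Z)$, with outcome $Y\in[0,1]$, exposure $D\in\{0,1\}$ and instruments $\mathbf Z=(Z_1,\dots,Z_L)$. Let $Y^{(d)}=Y^{(d,\mathbf Z)}\in[0,1]$ be the potential outcome under exposure $d$, with the instruments at their natural values, so that $Y=Y^{(D)}$. The target is $\beta^*=E(Y^{(1)}-Y^{(0)})$. The propensity score is $p=\mathrm{pr}(D=1\mid\mathbf Z)$, and $\|\cdot\|$ is the $L^2$ norm.

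The instruments are mutually independent with known distributions. They have mean zero and variance one, and $E\exp(Z_j^2/K)\le2$ for a fixed $K$. This includes standardized genotypes and the normal instruments of Kang et al. (2020). For fixed weights with $\sum_j\gamma_j^2=1$, the score and the effective number of instruments are
$$W=\sum_j\gamma_jZ_j,\qquad L_*=1/\max_j\gamma_j^2 .$$
Equal weights give $L_*=L$.

For complex $\lambda=x+iy$, put $m_j(\lambda)=Ee^{\lambda\gamma_jZ_j}$, $M=\prod_jm_j$ and $\Lambda_\lambda=e^{\lambda W}/M(\lambda)$. By Taylor's theorem there is a constant $C_K$ such that, with $\mu=C_KL_*^{-1/2}$,
$$|\log m_j(\lambda)-\gamma_j^2\lambda^2/2|\le\mu\gamma_j^2|\lambda|^3\qquad(|\lambda|\le1/\mu).\tag{1}$$
We write $N$ for a standard normal variable. Positive constants $c,C$ may change between lines. They never depend on $n$, $L$ or the weights.

### 2.2 Model and Definition of Valid Instruments

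Fix $\varepsilon\in(0,1)$.

**Definition 2.1.** A random variable or vector $X$ is *$\varepsilon$-local* if there is a random set $B\subseteq\{1,\dots,L\}$ with $\sum_{j\in B}\gamma_j^2\le\varepsilon$ and the following property. Given $B=A$, the variables $Z_j$, $j\notin A$, keep their marginal distributions and are independent of each other and of $(\mathbf Z_A,X)$.

The model $\mathcal P(\varepsilon)$ consists of all laws under which $(Y^{(0)},Y^{(1)})$ is $\varepsilon$-local. Instrument $j$ is *valid for individual $i$* if $j\notin B_i$.

With equal weights, each individual has at most $\varepsilon L$ invalid instruments. A nonrandom $B$ gives the nonparametric version of the model of Kang et al. (2020). The model also contains every law with $Y^{(d)}=f(d,U,\mathbf Z_{B(U)})$, where $f$ is arbitrary and the confounder $U$ is independent of $\mathbf Z$. Invalid instruments may violate (A3) as well as (A2), and $B$ may depend on their values. The exposure is unrestricted, and monotonicity is not assumed.

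Fix $\alpha\in(0,1/4]$. An interval is *honest* if it covers $\beta^*$ with probability at least $1-\alpha$ throughout $\mathcal P(\varepsilon)$. Let $\ell_n(\varepsilon,p)$ be the infimum, over honest intervals, of the largest expected length among laws in $\mathcal P(\varepsilon)$ with propensity score $p$.

### 2.3 A Collider Inequality

Suppose there are two instruments and no treatment effect. Let $Z_1$ act directly on half of the population and $Z_2$ on the other half. Both instruments are associated with $Y$, and the independence of $Z_1$ and $Z_2$ given $Y$, which motivates the collider bias test, can fail. Yet $E(Z_1Z_2\mid Y)=0$, because each person has one valid instrument. The next theorem controls products of all orders at once.

**Theorem 2.1.** *If $X$ is $\varepsilon$-local and $|X|\le1$, then for $\lambda=x+iy$ with $|\lambda|\le1/\mu$,*
$$|E(\Lambda_\lambda X)|\le\exp(\varepsilon y^2/2+2\mu|\lambda|^3).\tag{2}$$

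All proofs are in the Appendix. Inequality (2) is a relative of the maximal correlation bound for partial sums (Dembo et al., 2001) and the revealment inequality of Schramm and Steif (2010).

## 3 Method 1: A Weighted Confidence Interval With Heterogeneous Effects

### 3.1 Procedure

For a square-integrable function $f$ of $\mathbf Z$, define
$$b(f)=\sup\{E(fX):X\text{ is }\varepsilon\text{-local},\ |X|\le1\}.$$
This number is determined by $\varepsilon$, the weights $\gamma_j$ and the law of $\mathbf Z$. Given two functions $a_0,a_1$ of $\mathbf Z$, let
$$\hat\beta=\frac1n\sum_i\{a_1(\mathbf Z_i)D_i-a_0(\mathbf Z_i)(1-D_i)\}Y_i,\qquad \hat m=\frac1n\sum_i\{|a_1(\mathbf Z_i)|(1-D_i)+|a_0(\mathbf Z_i)|D_i\}.$$
The proposed interval is
$$\hat\beta\pm\Big[\hat m+b(a_0-1)+b(a_1-1)+(\|a_0\|+\|a_1\|)\sqrt{2/(n\alpha)}\Big].\tag{3}$$
The terms in brackets account for missing potential outcomes, invalid instruments and sampling error. Choosing $a_0,a_1$ leads to the convex program
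$$\Delta_n(p)=\inf_a\{b(a-1)+E(|a|p)+n^{-1/2}\|a\|\}.$$

**Theorem 3.1.** *Interval (3) is honest for all square-integrable $a_0,a_1$. For every $n$, $L$, $\varepsilon$ and propensity score $p$ with values in $(0,1)$,*
$$\tfrac1{192}\{\Delta_n(p)+\Delta_n(1-p)\}\le\ell_n(\varepsilon,p)\le\sqrt{8/\alpha}\,\{\Delta_n(p)+\Delta_n(1-p)\}.$$
*The upper bound is obtained by optimizing (3).*

Bias-aware intervals and the duality behind this theorem follow Donoho (1994) and Polyanskiy and Wu (2019). The duality applies because letting $B$ be random makes the model convex.

### 3.2 The Heritability Rule

Suppose now that the propensity score is a fixed, continuous, increasing function $p(W)$ with values in $(0,1)$. Suppose also that, for some $h^2\in[0,1)$,
$$\lim_{w\to\infty}\frac{-2\log p(-w)}{w^2}=\lim_{w\to\infty}\frac{-2\log\{1-p(w)\}}{w^2}=\frac{h^2}{1-h^2}.\tag{4}$$
The main example is the liability threshold model, in which $D=1$ when $hW+\sqrt{1-h^2}\,N>t$, with $N$ independent of $\mathbf Z$ and $h\in(0,1)$. Then
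$$p(w)=\Phi\{(hw-t)/\sqrt{1-h^2}\},\tag{5}$$
and $h^2$ is the liability-scale heritability captured by the score. Constants below may depend on $\varepsilon,p,K$ and $\alpha$.

**Theorem 3.2.** *Suppose (4) holds.*

*(a) If $\varepsilon<h^2$, then $\ell_n(\varepsilon,p)\le C(n^{-c}+e^{-cL_*})$. This bound is achieved by (3) with explicit $a_0,a_1$.*

*(b) If $\varepsilon>h^2$, then $\ell_n(\varepsilon,p)\ge c$ whenever $n\le ce^{cL_*}$. This holds even if coverage is required only under laws with propensity score $p$. Once $L_*$ exceeds some $L_0(n)$, it holds even if those laws must also have a nonrandom invalid set.*

*(c) If (5) holds and $\varepsilon\ge h^2$, then $\liminf_{L_*\to\infty}\ell_n(\varepsilon,p)\ge1-2\alpha$ for every $n$.*

Below the threshold, the average treatment effect is thus identified to within $Ce^{-cL_*}$, although no instrument need be valid. For normal instruments we may take $\mu=0$ in the proof of (a), and the effect is point identified. If $h^2>1/2$, most instruments may be invalid for every individual.

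Above the threshold, part (c) shows that in the worst case the instruments add almost nothing to the bounds of Manski (1990), which have length one and use no instruments. Part (b) shows that the obstacle is not only the variation of $B$. If $h^2<\varepsilon<1/2$, even a valid majority common to all individuals does not give consistency uniformly in $L$.

The idea behind (a) is as follows. The function $F(\lambda)=E(\Lambda_\lambda Y^{(1)})$ is analytic, and $F(0)=EY^{(1)}$. Weighting by $\Lambda_x$, $x>0$, favours people who are almost surely exposed, so the data reveal $F(x)$ up to an error of about $e^{-h^2x^2/2}$. This is identification at infinity (Chamberlain, 1986; Heckman, 1990). With valid instruments $F$ is constant and the argument ends. With invalid instruments we must return from $x$ to $0$, knowing only that $F$ grows at most like $e^{\varepsilon y^2/2}$. Decay overcomes growth when $h^2>\varepsilon$, as in the uncertainty principle of Hardy (1933). We carry out the return with a contour formula of Carleman type (Aizenberg, 1993).

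## 4 Method 2: An Anderson–Rubin Interval With Homogeneous Effects

### 4.1 Procedure

Suppose in addition that
$$E(Y^{(1)}-Y^{(0)}\mid\mathbf Z,D)=\beta^*.\tag{6}$$
This includes a constant effect and also makes sense for binary outcomes. Let $r\in(0,1)$ solve $2r/(1+r^2)=\varepsilon$, and put $\sigma^2=(1+r)/(1-r)$ and $\omega=r/(1-r)$. With $H_k$ the Hermite polynomials orthonormal under the standard normal law, define
$$\psi_k(w)=\sigma^{1/2}H_k(\sigma w)e^{-\omega w^2/2}.$$
These are the eigenfunctions of a Gaussian kernel (Zhu et al., 1998). We use $\psi_k(W)$ as a constructed instrument, in the manner of Anderson and Rubin (1949). With $k_0=\lceil\log n/\log(1/r)\rceil$, the interval consists of all $\beta_0\in[-1,1]$ such that
$$\Big|\frac1n\sum_i\psi_k(W_i)(Y_i-\beta_0D_i)\Big|\le b\{\psi_k(W)\}+\frac{4\|\psi_k(W)\|}{\sqrt{n\alpha}},\qquad k=k_0,\dots,k_0+3.\tag{7}$$
It does not use the propensity score.

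### 4.2 The Minimax Exponent

Under (5), define
$$\rho=\frac{h^2-r}{1-rh^2},\qquad\kappa=\frac12\Big(1-\frac{\log\rho}{\log r}\Big)\quad\text{if }\varepsilon<h^2,$$
and $\kappa=0$ otherwise. The invalidity of $\psi_k(W)$ decays like $r^{k/2}$ and its strength like $\rho^{k/2}$. We have $\rho>r$ exactly when $\varepsilon<h^2$. Define $\ell_n^{\rm hom}$ like $\ell_n$, with all laws restricted to satisfy (6).

**Theorem 4.1.** *Interval (7) has coverage at least $1-\alpha$ under every law in $\mathcal P(\varepsilon)$ that satisfies (6). If (5) holds, $n\to\infty$ and $L_*\ge(\log n)^7$, then*
$$\ell_n^{\rm hom}(\varepsilon,p)=n^{-\kappa+o(1)}.$$
*For $\varepsilon<h^2$, the expected length of (7) is $O\{n^{-\kappa}(\log n)^{5/4}\}$. If $L_*$ grows fast enough with $n$, the exponent is the same in the submodel with a nonrandom invalid set.*

| | $\varepsilon=0.01$ | $\varepsilon=0.05$ | $\varepsilon=0.2$ | $\varepsilon=0.6$ |
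|---|---|---|---|---|
| $h^2=0.1$ | 0.28 | 0.15 | 0 | 0 |
| $h^2=0.3$ | 0.38 | 0.33 | 0.15 | 0 |
| $h^2=0.8$ | 0.48 | 0.47 | 0.44 | 0.29 |

Table 1: The exponent $\kappa$. With all instruments valid the exponent is $0.5$.

For comparison, the exactly valid instruments of Sun et al. (2023) are interactions of order above $s=\varepsilon L$. Under (5) with normal instruments, Mehler's formula shows that these together carry a variance of at most $h^{2s+2}$ in $p(W)$. They therefore need a sample size exponential in $L$. Interval (7) uses order about $\log n$ and accepts a controlled bias.

## 5 Discussion

This paper determines when a causal effect can be learned from many independent instruments if each individual has a limited share of invalid ones. The answer compares that share with the heritability captured by the score. As with the bound on invalid instruments in Kang et al. (2020), $\varepsilon$ can be varied as a sensitivity parameter. The proofs give explicit upper bounds on $b$ through (2), and these may replace $b$ in (3) and (7) without changing coverage or the rates in Theorems 3.2 and 4.1.

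There are limitations. The exposure is binary and the law of the instruments is known. Under arbitrary heterogeneity, length depends on the tails of $p$, although coverage does not; a logistic propensity score has $h^2=0$ in (4). The exponent from the proof of Theorem 3.2(a) is very small. Theorem 3.1 characterizes the optimal length in that case, but we have no closed form for its exponent. We have not studied the intervals numerically.

## A Appendix

### Proof of Theorem 2.1

Conditioning on $(B,\mathbf Z_B,X)$ gives
$$E(\Lambda_\lambda X)=E\Big\{X\prod_{j\in B}e^{\lambda\gamma_jZ_j}/m_j(\lambda)\Big\}.$$
The same identity with $X=1$ and $\lambda=x$ shows that $E\prod_{j\in B}e^{x\gamma_jZ_j}/m_j(x)=E\Lambda_x$. This equals one because the instruments are independent. By (1),
$$m_j(x)/|m_j(\lambda)|\le\exp\{\gamma_j^2(y^2/2+2\mu|\lambda|^3)\}.$$
Take absolute values in the first display and use $\sum_{j\in B}\gamma_j^2\le\varepsilon$. ∎

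### Proof of Theorem 3.1

Let $P_0$ be the law with propensity score $p$ under which $Y^{(0)}=Y^{(1)}$ is a fair coin independent of $(\mathbf Z,D)$. It has $B=\emptyset$ and satisfies (6) with $\beta^*=0$.

**Lemma A.1.** *Let $X$ be $\varepsilon$-local with $|X|\le1$. Let $q(\mathbf Z)$ satisfy $|q|\le p$ and $\|E(X\mid\mathbf Z)-q\|\le n^{-1/2}$.*

*(i) An interval with coverage $1-\alpha$ under all laws in $\mathcal P(\varepsilon)$ with propensity score $p$ has expected length at least $|EX|/24$ under $P_0$.*

*(ii) Let $q=\vartheta p$ for a constant $\vartheta\in(0,1]$. If coverage holds under those of these laws that satisfy (6), the expected length under $P_0$ is at least $\vartheta/24$.*

*Proof.* Given $(\mathbf Z,B,X)$, draw $D$ with mean $p$. Then draw a binary $Y^{(0)}$ with mean
$$\tfrac12-\tfrac18\{X+q(D-p)/p\}\in[\tfrac14,\tfrac34].$$
In case (i), let $Y^{(1)}$ be an independent fair coin, so that $\beta^*=EX/8$. In case (ii), draw a binary $Y^{(1)}\ge Y^{(0)}$ that exceeds $Y^{(0)}$ with probability $\vartheta/8$ given $(\mathbf Z,B,X,D)$. Then (6) holds with $\beta^*=\vartheta/8$.

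After averaging over $D$, the law of $(Y^{(0)},Y^{(1)})$ given $(\mathbf Z,B,X)$ depends only on $X$. The pair is therefore $\varepsilon$-local.

Put $V=1-D$ in case (i) and $V=1$ in case (ii). The likelihood ratio of one observation against $P_0$ is
$$1-\tfrac14\{E(X\mid\mathbf Z)-q\}(2Y-1)V.\tag{8}$$
The chi-squared divergence of the sample is at most $\{1+1/(16n)\}^n-1\le e^{1/16}-1$, so the total variation distance is below $0.13$. Under $P_0$, the interval then contains both $0$ and the new $\beta^*$ with probability at least $1-2\alpha-0.13>1/3$. ∎

*Coverage and upper bound.* We have
$$E\hat\beta-\beta^*=E\{(a_1-1)Y^{(1)}\}-E\{(a_0-1)Y^{(0)}\}-E\{a_1(1-D)Y^{(1)}\}+E\{a_0DY^{(0)}\}.$$
Hence $|E\hat\beta-\beta^*|\le b(a_0-1)+b(a_1-1)+E\hat m$. The summands of $\hat\beta+\hat m$ and of $\hat\beta-\hat m$ are bounded in absolute value by $|a_0|+|a_1|$. Chebyshev's inequality at level $\alpha/2$ for each gives coverage. Minimizing the expected length over $a_0,a_1$ gives the upper bound.

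*Lower bound.* The set $\mathcal K=\{E(X\mid\mathbf Z):X\ \varepsilon\text{-local},\ |X|\le1\}$ is symmetric. It is convex, since we may choose between two pairs $(X,B)$ by an independent coin. Its support function is $b$. The closed convex set $\mathcal U=\{q+q':|q|\le p,\ \|q'\|\le n^{-1/2}\}$ has support function $\nu(a)=E(|a|p)+n^{-1/2}\|a\|$.

The map $f\mapsto\inf_a\{b(f-a)+\nu(a)\}$ is a continuous seminorm on $L^2$. It lies below both $b$ and $\nu$, and equals $\Delta_n(p)$ at $f=1$. By the Hahn–Banach theorem there is $u\in L^2$ with $Eu=\Delta_n(p)$ and $E(uf)\le\min\{b(f),\nu(f)\}$ for all $f$. Thus $u=q+q'\in\mathcal U$, and $u$ lies in the closure of $\mathcal K$.

We may assume $\Delta_n(p)>0$. Choose $X$ with $\|E(X\mid\mathbf Z)-u\|\le\min\{n^{-1/2},\Delta_n(p)/2\}$. Lemma A.1(i), applied to $X/2$ and $q/2$, gives $\ell_n\ge\Delta_n(p)/96$. Exchanging the exposure labels gives $\ell_n\ge\Delta_n(1-p)/96$. ∎

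### Proof of Theorem 3.2(a)

**Lemma A.2.** *Let $\varepsilon<g<1$. There are a piecewise smooth, simple closed contour $\Gamma_1\cup\Gamma_2$ around $0$ and a function $\Theta$, analytic inside it and continuous up to it, with the following properties. First, $\Theta(0)=0$. Second, writing $u=x+iy$,*
$$\operatorname{Re}\Theta(u)+y^2/2-gx_+^2/2\le-1\ \text{ on }\Gamma_1,\qquad\operatorname{Re}\Theta(u)+\varepsilon y^2/2\le-1\ \text{ on }\Gamma_2.$$

*Proof.* Put $\theta=(g+\varepsilon)/2$, $\eta=(g-\varepsilon)/2$ and $\tau=\eta/(2\pi)$. Define $T>2$ by $2\tau\log(T/2)=1/\eta+3/2$. The contour is the boundary of the quarter disc
$$u+1+i=\varrho e^{i\varphi},\qquad0\le\varphi\le\pi/2,\qquad\varrho^2\le Te^{1/(2\tau)}.$$
Write $z=(u+1+i)^2=z_1+iz_2$, so that $z_2\ge0$. Let $\Gamma_1$ and $\Gamma_2$ be the parts of the contour where $z_1\ge0$ and $z_1\le0$. Using the principal logarithm, put
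$$\Theta_0=\theta z/2+i\tau z\log\{z/(iT)\}.$$
Its real part is $\theta z_1/2-\tau z_1\arg(z/i)-\tau z_2\log(|z|/T)$. On the straight sides $z_2=0$, and on the arc $\tau\log(|z|/T)=1/2$. So on the whole contour
$$\operatorname{Re}\Theta_0\le\theta z_1/2+\eta|z_1|/4-z_2/2.$$
Since $x=\varrho\cos\varphi-1$ and $y=\varrho\sin\varphi-1$, we also have
$$x_+^2\ge z_1-2\varrho,\qquad y^2\le1+(|z|-z_1)/2\le1+\max(-z_1,0)+z_2/2.$$
On $\Gamma_2$ these give $\operatorname{Re}\Theta_0+\varepsilon y^2/2\le1/2$. On $\Gamma_1$, where $z_1+z_2\ge\varrho^2$, they give
$$\operatorname{Re}\Theta_0+y^2/2-gx_+^2/2\le-\eta\varrho^2/4+\varrho+1/2\le1/\eta+1/2.$$
At $u=0$ we have $z=2i$ and $\operatorname{Re}\Theta_0=1/\eta+3/2$. Take $\Theta=\Theta_0-\Theta_0(0)$. ∎

Choose $g\in(\varepsilon,h^2)$ and put $v=1/g-1$. By (4), $1-p(w)\le Ce^{-w^2/(2v)}$ for $w\ge0$. Hence $1-p(w)\le Ce^{-\xi w+v\xi^2/2}$ for all real $w$ and all $\xi\ge0$. Taking $\xi=gx_+$ and using (1) gives, for $2|\lambda|\le1/\mu$,
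$$E\{|\Lambda_\lambda|(1-D)\}\le Ce^{v\xi^2/2}\frac{M(x-\xi)}{|M(\lambda)|}\le C\exp(y^2/2-gx_+^2/2+2\mu|\lambda|^3).\tag{9}$$
In the same range, $\|\Lambda_\lambda\|^2=M(2x)/|M(\lambda)|^2\le e^{C|\lambda|^2}$.

For $0\le s\le c/\mu$, with $c$ small, define
$$a_1=\operatorname{Re}\frac1{2\pi i}\int_{\Gamma_1}\Lambda_{su}\,e^{s^2\Theta(u)}\frac{du}u.$$
On the contour, $2\mu|su|^3\le s^2/2$. For $\varepsilon$-local $X$ with $|X|\le1$, Cauchy's formula gives
$$EX=\frac1{2\pi i}\int_{\Gamma_1\cup\Gamma_2}E(\Lambda_{su}X)\,e^{s^2\Theta(u)}\frac{du}u.$$
So $E\{(1-a_1)X\}$ is the real part of the contribution from $\Gamma_2$. By (2) and Lemma A.2, $b(a_1-1)\le Ce^{-s^2/2}$. By (9) and Lemma A.2, $E\{|a_1|(1-D)\}\le Ce^{-s^2/2}$. Finally, $\|a_1\|\le Ce^{Cs^2}$.

Define $a_0$ in the same way from $-W$. The expected length of (3) is then at most $C(e^{-s^2/2}+n^{-1/2}e^{Cs^2})$. Take $s^2=c\min(\log n,L_*)$ with $c$ small. ∎

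### Proof of Theorem 3.2(b) and (c)

For $f(w)=\int e^{i\xi w}\hat f(\xi)\,d\xi$, define
$$\|f\|_{(\varepsilon)}=\int|\hat f(\xi)|e^{(1/\varepsilon-1)\xi^2/2}d\xi .$$
The next lemma shows that invalid instruments can imitate any function of the score that is small in this norm. It inverts random erasure, a device also used in population recovery (Polyanskiy et al., 2017).

**Lemma A.3.** *Let $0<\varepsilon'<\varepsilon$, and let $f$ be real with $\|f\|_{(\varepsilon')}\le1$. There is an $\varepsilon$-local $X$ with $|X|\le1$ and $\|E(X\mid\mathbf Z)-f(W)\|\le Ce^{-cL_*}$. The constants do not depend on $f$.*

*Proof.* Fix $\theta\in(\varepsilon',\varepsilon)$. Choose $\theta_1>\theta$ such that $v_1=\theta_1(1-\theta)/\theta^2<1/\varepsilon'-1$. Let the random set $A$ contain each index independently with probability $\theta$, independently of $\mathbf Z$. Put
$$u_j=e^{i\xi\gamma_jZ_j}-1,\qquad G_\xi=\prod_{j\in A}(1+u_j/\theta).$$
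Then $E(G_\xi\mid\mathbf Z)=e^{i\xi W}$, and $|1+u_j/\theta|^2=1+(1-\theta)|u_j|^2/\theta^2$. Since $|u_j|\le\min(2,|\xi\gamma_jZ_j|)$, we get $E|G_\xi|^4\le e^{C\xi^2}$. We also get $|G_\xi|\le e^{v_1\xi^2/2}$ on the event
$$\mathcal E=\Big\{\sum_{j\in A}\gamma_j^2\le\varepsilon,\ \sum_{j\in A}\gamma_j^2Z_j^2\le\theta_1\Big\}.$$
Both sums have mean $\theta$, so Bernstein's inequality gives $\mathrm{pr}(\mathcal E^c)\le2e^{-cL_*}$.

Set $X=1_{\mathcal E}\int G_\xi\hat f(\xi)\,d\xi$, which is real with $|X|\le1$. Set $B=A$ if $\sum_{j\in A}\gamma_j^2\le\varepsilon$, and $B=\emptyset$ otherwise. Given $A$, the variable $X$ is a function of $\mathbf Z_B$. Hence $X$ is $\varepsilon$-local. Moreover,
$$\|E(G_\xi1_{\mathcal E}\mid\mathbf Z)-e^{i\xi W}\|\le\min\{e^{C\xi^2}\mathrm{pr}(\mathcal E^c)^{1/4},\ 2e^{v_1\xi^2/2}\}.$$
Use the first bound when $\xi^2$ is below a small multiple of $L_*$, and the second otherwise. In both cases the result is at most $Ce^{-cL_*}e^{(1/\varepsilon'-1)\xi^2/2}$. Integrate against $|\hat f|$. ∎

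**Lemma A.4.** *Fix $n$ and $f$, take $X$ from Lemma A.3, and suppose the conditions of Lemma A.1 hold. As $L_*\to\infty$, the bounds of Lemma A.1 hold up to $o(1)$ even if coverage is required only under laws with a nonrandom invalid set.*

*Proof.* Write $X=X_A(\mathbf Z)$, and let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Let $Q(\mathbf Z,\mathbf Z')$ be the covariance over $A$ of $X_A(\mathbf Z)$ and $X_A(\mathbf Z')$. We first show that $\|Q\|\to0$.

For fixed $\xi,\xi'$, let $u_j'=e^{i\xi'\gamma_jZ_j'}-1$. Since $u_j/(1+u_j)=-\bar u_j$,
$$E_A\{G_\xi(\mathbf Z)G_{\xi'}(\mathbf Z')\}=e^{i\xi W+i\xi'W'}\prod_j(1+t_j),\qquad t_j=(1/\theta-1)\bar u_j\bar u_j'.$$
The $t_j$ are independent, $|Et_j|+E|t_j|^2=O(\gamma_j^4)$, and $\sum_j\gamma_j^4\le1/L_*$. So $\prod_j(1+t_j)\to1$ in $L^2$, and the covariance over $A$ of $G_\xi(\mathbf Z)$ and $G_{\xi'}(\mathbf Z')$ tends to zero. By the fourth moment bound, inserting the indicators of $\mathcal E$ changes it by $o(1)$ in $L^1$. It is then bounded by $2e^{v_1(\xi^2+\xi'^2)/2}$. Dominated convergence in $(\xi,\xi')$ gives $E|Q|\to0$. Since $Q$ is bounded, $\|Q\|\to0$.

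Now draw one $A$ for the whole sample, and use $X_A$ in the construction of Lemma A.1. Each resulting law has a nonrandom invalid set. By (8), the mixture over $A$ has chi-squared divergence $E(1+T)^n-1$ from $P_0$, where $A'$ is an independent copy of $A$ and
$$T=\tfrac1{16}E_0\{(X_A-q)(X_{A'}-q)V\mid A,A'\}.$$
Split $X_A-q$ into $X_A-E(X\mid\mathbf Z)$ and $E(X\mid\mathbf Z)-q$, and likewise for $A'$. One of the four terms of $T$ lies in $[0,1/(16n)]$. The other three have mean square at most $C\|Q\|$. Since $T$ is bounded, the divergence is at most $e^{1/16}-1+o(1)$.

In case (ii) every component has the same $\beta^*$. In case (i), $\beta^*=E(X\mid A)/8$ has mean $EX/8$ and variance $EQ/64\to0$. The last step of Lemma A.1 now applies. ∎

*Part (b).* Choose $h^2<g<\varepsilon'<\varepsilon$, and put $v=1/g-1$ and $f(w)=c_1e^{-w^2/(2v)}$. For small $c_1$, (4) gives $f\le p$. Since $\hat f\propto e^{-v\xi^2/2}$ and $v>1/\varepsilon'-1$, small $c_1$ also gives $\|f\|_{(\varepsilon')}\le1$. By Jensen's inequality, $Ef(W)\ge c_1e^{-1/(2v)}$.

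If $n\le ce^{cL_*}$ with $c$ small, the error in Lemma A.3 is at most $\min\{n^{-1/2},Ef(W)/2\}$. Apply Lemmas A.1(i) and A.4 with $q=f(W)$.

*Part (c).* Define $A$ and $B$ as in Lemma A.3, but with $\theta=h^2-L_*^{-1/4}$. By Chebyshev's inequality, $\mathrm{pr}(B=A)\to1$. Let $D=1$ when $\sum_{j\in B}\gamma_jZ_j>ht$.

Given $\mathbf Z$, the sum over $A$ has independent terms and mean $\theta W$. Its variance $\theta(1-\theta)\sum_j\gamma_j^2Z_j^2$ tends to $h^2(1-h^2)$ in probability, and $\sum_j|\gamma_jZ_j|^3\to0$ in probability. The Berry–Esseen theorem gives $E|\mathrm{pr}(D=1\mid\mathbf Z)-p(W)|\to0$.

Let $Y^{(D)}$ be an independent fair coin, and set either $Y^{(1-D)}=1-D$ or $Y^{(1-D)}=D$. Both laws are in $\mathcal P(\varepsilon)$, with $\beta^*=1/2$ and $\beta^*=-1/2$. Their common observed distribution converges to that of $P_0$ in total variation. So under $P_0$ an honest interval contains both values with probability at least $1-2\alpha-o(1)$. ∎

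### Proof of Theorem 4.1

Under (6), $E\{\psi_k(W)(Y-\beta^*D)\}=E\{\psi_k(W)Y^{(0)}\}$, which is at most $b\{\psi_k(W)\}$ in absolute value. Since $|Y-\beta^*D|\le2$, Chebyshev's inequality at level $\alpha/4$ for each $k$ gives coverage.

We use two classical facts. The first is Cramér's inequality, $|H_k(x)|\le1.09e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). The second is that, for fixed real $x$ (Szegő, 1975, Section 8.22),
$$H_k(x)=\{2/(\pi k)\}^{1/4}e^{x^2/4}\{\cos(\sqrt k\,x-k\pi/2)+o(1)\}.$$
In Steps 1 to 5 we assume $\varepsilon<h^2$. For $k\asymp\log n$, the condition on $L_*$ gives $\mu k^3\to0$.

*Step 1: the basis.* Since $\sigma^2=1+2\omega$, the $\psi_k$ form an orthonormal basis under the standard normal law, and $|\psi_k(w)|\le Ce^{w^2/4}$. Their generating function is
$$g_\zeta(w)=\sum_k\psi_k(w)\zeta^k/\sqrt{k!}=\sigma^{1/2}\exp(\sigma\zeta w-\zeta^2/2-\omega w^2/2).$$
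By Cauchy's formula, $\psi_k$ is $\sqrt{k!}$ times the average of $\zeta^{-k}g_\zeta$ over the circle $|\zeta|^2=k/u$, for any $u>0$. We use this with
$$\sqrt{k!}\,(u/k)^{k/2}e^{k/2}\le2k^{1/4}u^{k/2}\qquad(k\ge1).\tag{10}$$

We have $\hat g_\zeta(\xi)=C\exp\{-\zeta^2/2+(\sigma\zeta-i\xi)^2/(2\omega)\}$ and $1/\varepsilon-1=(1-r)^2/(2r)$. A Gaussian integral gives $\|g_\zeta\|_{(\varepsilon)}=Ce^{|\zeta|^2/(2r)}$. Taking $u=1/r$,
$$\sup|\psi_k|\le\|\psi_k\|_{(\varepsilon)}\le C(k+1)^{1/4}r^{-k/2}.\tag{11}$$

By (1) and Chernoff's bound, $\mathrm{pr}(|W|>w)\le4e^{-w^2/2}$ for $0\le w\le C\sqrt{\log n}$ and large $n$. Integrating this tail shows that
$$|f(w)|\le\min(e^{w^2/4},n^{C})\text{ for all }w\quad\Longrightarrow\quad\|f(W)\|=O(\sqrt{\log n}).\tag{12}$$
In particular, $\|\psi_k(W)\|=O(\sqrt{\log n})$ for $k\asymp\log n$.

*Step 2: from exponentials to $\psi_k$.* Let $e_\lambda(w)=e^{\lambda w-\lambda^2/2}$. Another Gaussian integral gives
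$$g_\zeta=\{\sigma(1-r)\}^{1/2}e^{r\zeta^2/2}E_N\,e_\lambda,\qquad\lambda=\sqrt{1-r^2}\,\zeta+i\sqrt r\,N.\tag{13}$$
Let $J$ denote integration against a signed measure with all exponential moments. Fix $\theta\in[\varepsilon,1)$ and put $u=(\theta-r)/(1-\theta r)$. Then $u\ge r$, with equality at $\theta=\varepsilon$. Let $R=C_1\sqrt k$ with $C_1$ large. Suppose that, for $|x|\le R$,
$$|J(e_\lambda)|\le\delta e^{\theta y^2/2}\ \text{ when }|y|\le R,\qquad|J(e_\lambda)|\le3e^{y^2/2}\ \text{ for all }y.$$
We claim that
$$|J(\psi_k)|\le C(\delta+e^{-k})k^{1/4}u^{k/2}.\tag{14}$$

To see this, take $\zeta=\zeta_1+i\zeta_2$ with $|\zeta|^2=k/u$. In (13), $|x|\le R$, and $y$ is normal with mean $\sqrt{1-r^2}\,\zeta_2$ and variance $r$. Hence
$$|e^{r\zeta^2/2}|\,E_Ne^{\theta y^2/2}=(1-\theta r)^{-1/2}e^{(r\zeta_1^2+u\zeta_2^2)/2}\le Ce^{k/2}.$$
Since $r<1$, we also have $E_N(e^{y^2/2};|y|>R)\le Ce^{-k}$ when $C_1$ is large. So $|J(g_\zeta)|\le C(\delta+e^{-k})e^{k/2}$, and (10) proves the claim.

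Now take $k\asymp\log n$ and $J(f)=E\{f(W)X\}$, with $X$ $\varepsilon$-local and $|X|\le1$. By (1) and (2), the hypotheses hold for large $n$ with $\theta=\varepsilon$ and $\delta=2$. Thus
$$b\{\psi_k(W)\}\le Ck^{1/4}r^{k/2}.\tag{15}$$

*Step 3: strength under a normal score.* Let $c_k=E\{\psi_k(N)p(N)\}$ and $S(\zeta)=\sum_kc_k\zeta^k/\sqrt{k!}$. We have $E\{e_\lambda(N)p(N)\}=\Phi(h\lambda-t)$ for real $\lambda$, and hence for complex $\lambda$. By (13),
$$S(\zeta)=Ce^{r\zeta^2/2}\,\Phi\Big(\frac{h\sqrt{1-r^2}\,\zeta-t}{\sqrt{1-rh^2}}\Big).$$
Therefore $S'-r\zeta S=C_2\exp(t'\sqrt\rho\,\zeta-\rho\zeta^2/2)$ for constants $C_2>0$ and $t'\in\mathbb R$. Comparing coefficients,
$$\sqrt{k+1}\,c_{k+1}-r\sqrt k\,c_{k-1}=C_2\,\rho^{k/2}H_k(t').$$
Since $r<\rho$, induction gives $|c_k|\le C\rho^{k/2}$. The asymptotic formula gives $\max\{|H_k(t')|,|H_{k+1}(t')|\}\ge ck^{-1/4}$ for large $k$. So among any four consecutive large indices, one satisfies
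$$|c_k|\ge ck^{-3/4}\rho^{k/2}.\tag{16}$$

*Step 4: strength under the actual score.* Let $J(f)=E\{f(W)p(W)\}-E\{f(N)p(N)\}$ and $k\asymp\log n$. Put $v=1/h^2-1$ and $z=1/R+i\xi$. Laplace inversion gives
$$p(w)=\frac1{2\pi}\int e^{z(w-t/h)+vz^2/2}\,\frac{d\xi}z.$$
Since $e_\lambda(w)e^{zw}=e_{\lambda+z}(w)e^{\lambda z+z^2/2}$, it follows that
$$J(e_\lambda)=\frac1{2\pi}\int\{Ee_{\lambda+z}(W)-1\}\,e^{z(\lambda-t/h)+z^2/(2h^2)}\frac{d\xi}z.$$

Let $|x|,|y|\le R$. The factors after the braces have modulus at most $CRe^{-\xi y-\xi^2/(2h^2)}$. The term in braces is at most $3e^{(y+\xi)^2/2}$ in modulus. So the integrand is at most $CRe^{y^2/2-v\xi^2/2}$, and the range $|\xi|>C_3R$ contributes at most $Ce^{-k}$ when $C_3$ is large. For $|\xi|\le C_3R$, (1) bounds the term in braces by $C\mu R^3$. Hence
$$|J(e_\lambda)|\le C(\mu k^2+e^{-k})e^{h^2y^2/2}.$$
Also $|J(e_\lambda)|\le\{Ee_x(W)+1\}e^{y^2/2}\le3e^{y^2/2}$ for all $y$. Apply (14) with $\theta=h^2$ and $u=\rho$. As $\mu k^3\to0$, we get $J(\psi_k)=o(k^{-3/4}\rho^{k/2})$. So (16) also holds for $\tilde c_k=E\{\psi_k(W)D\}$.

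*Step 5: upper bound.* Choose $k\in\{k_0,\dots,k_0+3\}$ for which $\tilde c_k$ satisfies (16). Then $r^{k/2}\asymp n^{-1/2}$ and $\rho^{k/2}\asymp n^{\kappa-1/2}$. By (12) and (15), the right side $q_k$ of (7) is $O(\sqrt{\log n/n})$.

If $|n^{-1}\sum_i\psi_k(W_i)D_i|\ge|\tilde c_k|/2$, the interval has length at most $4q_k/|\tilde c_k|$. By Markov's inequality the opposite event has probability at most $q_k/|\tilde c_k|$, and the length never exceeds $2$. The expected length is therefore $O\{n^{-\kappa}(\log n)^{5/4}\}$.

*Step 6: lower bound.* Now let $\varepsilon$ be arbitrary and fix $0<\varepsilon'<\min(\varepsilon,h^2)$. In this step $r,\rho,\psi_j,c_j$ and $k_0$ are built from $\varepsilon'$, and $\kappa'$ is the corresponding exponent. Let $f=\sum_{j<k_0}c_j\psi_j$. By (11) and Step 3,
$$\|f\|_{(\varepsilon')}\le C(\log n)^{1/4}n^{\kappa'}.$$
The series $\sum_jc_j\psi_j$ converges locally uniformly, and so equals $p$ everywhere. Hence $|p(w)-f(w)|\le C\min(\rho^{k_0/2}e^{w^2/4},n)$, and (12) gives
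$$\|p(W)-f(W)\|\le Cn^{\kappa'-1/2}\sqrt{\log n}.$$

Put $\vartheta=n^{-\kappa'}/\log n$. For large $n$, Lemma A.3 applies to $\vartheta f$ and yields $X$ with
$$\|E(X\mid\mathbf Z)-\vartheta p(W)\|\le Ce^{-cL_*}+C(n\log n)^{-1/2}\le n^{-1/2}.$$
Lemma A.1(ii) gives $\ell_n^{\rm hom}\ge\vartheta/24$. For a nonrandom invalid set, Lemma A.4 gives the bound $\vartheta/25$ once $L_*$ is large enough given $n$.

Finally, $\kappa'\to\kappa$ as $\varepsilon'\uparrow\min(\varepsilon,h^2)$. This proves the lower bound. When $\kappa=0$, the interval $[-1,1]$ supplies the matching upper bound. ∎
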